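# Continuous-Time Model Predictive Control of Saturated Linear Systems with a Quadratic Program of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a quadratic program (QP) must be to act as an accurate continuous-time model predictive controller. For a controllable linear plant with box input constraints and a horizon $T$, it is shown that $(T+\log(1/\varepsilon))^{O(1)}$ variables and constraints suffice. The feedback remains feasible at all times, is exponentially stabilizing, and matches the continuous-time minimum-fuel problem up to a scaling $1-\varepsilon$ of the initial state and an additive error $\varepsilon$. In particular, a QP of size polylogarithmic in $1/\varepsilon$ covers any fixed bounded part of the null controllable region up to the scaling $1-\varepsilon$. On a second-order example, every scheme that draws its inputs from a fixed linear space needs $\Omega(\varepsilon^{-1/2})$ variables for this task. For polytopic state and input constraints, size $O(\varepsilon^{-1/2-\delta})$ suffices to cover the maximal controlled invariant set up to the same scaling. Constants and polylogarithmic exponents depend on the plant, and the QP is assumed to be solved exactly.

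## I. Introduction

Model Predictive Control (MPC) enforces constraints by solving an Optimal Control Problem (OCP) online. For a continuous-time plant, the OCP must first be replaced by a finite program, usually a QP, and the size of that program determines whether the controller can be implemented.

Size has a particularly concrete meaning in the scheme of Nicotra, Liao-McPherson and Kolmanovsky [1], where each variable and each multiplier becomes a state of a dynamic compensator. Their OCP is discretized with a sufficiently small step, and its first input is applied continuously. The alternatives they identify are a basis function expansion and a partial differential equation [1, Remark 2]. This leaves two difficulties.

First, discrete-time recursive feasibility does not carry over to continuous use. A double integrator on a position bound, with a small outward velocity, can be feasible for the discretized OCP and still violate the bound immediately. Second, the order of the compensator grows as the step is reduced.

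Later analyses of continuously applied or hypersampled MPC establish local stability under regularity assumptions [2], or rely on contractivity [3]. Exact guarantees follow from convexity if the predictor is the explicit Euler model [4], which is only first-order accurate. They also follow if the trajectories are expanded in shift-invariant basis functions and the constraints are imposed at all times, in which case convergence is proven in [5] without a rate. Reachable sets admit second-order discretizations [6]. Problems with only input constraints can also be solved by iterating on the costate [7], but this requires locating switching times and does not yield a QP.

This paper shows that a QP can be exponentially smaller than any such discretization. It makes three contributions.

1. Under input saturation, a QP of polylogarithmic size gives exact continuous-time guarantees, a nearly maximal domain of attraction and nearly minimal fuel consumption (Theorem 1 and Corollary 1).
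2. Under polytopic state and input constraints, exact guarantees and a nearly maximal domain are obtained with size $O(\varepsilon^{-1/2-\delta})$ for any $\delta>0$ (Theorem 2).
3. Fixed grids and fixed bases need $\Omega(\varepsilon^{-1/2})$ variables on a saturated plant with two states (Theorem 3).

The central step is to represent the reachable set as the projection of a polyhedron with few facets. Such representations were found by Ben-Tal and Nemirovski for the Euclidean ball [8], and by Bogomolov, Fiorini, Maksimenko and Pashkovich for cyclic polytopes [9]. The latter result is used below. The new obstacle is that bang-bang inputs have several switching times, which must remain ordered and can cluster at any scale and location.

Section II states the problem and Section III collects the tools. Sections IV and V treat saturation and state constraints, respectively. Section VI contains the lower bound.

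## II. Problem Statement

Consider the system
$$\dot\xi=A\xi+B\nu,\qquad(\xi,\nu)\in\mathcal C,\tag{1}$$
with $\xi\in\mathbb R^n$ and $\nu\in\mathbb R^m$.

**Assumption 1.** The pair $(A,B)$ is controllable. □

Two types of constraints are considered.

*Saturation.* Here $\mathcal C=\mathbb R^n\times\mathcal U$, where $\mathcal U$ is a compact box with the origin in its interior. The reference OCP is
$$J_T(\xi)=\min\Big\{\int_0^T|\nu|_1\,dt\ :\ \nu(t)\in\mathcal U,\ \xi(0)=\xi,\ \xi(T)=0\Big\}.$$
Its feasible set is denoted by $\mathcal R_T$, and $\mathcal N=\bigcup_T\mathcal R_T$ is the null controllable region.

*State and input constraints.* Here $\mathcal C$ is a compact polytope with the origin in its interior. The maximal controlled invariant set $\mathcal K$ consists of the states from which (1) can be satisfied forever. It is a bounded convex neighborhood of the origin.

**Definition 1.** A *QP controller* is a fixed convex QP with constraints affine in the variables and in $\xi$. It has a linear output that takes one value $\nu(\xi)$ on the nonempty set of minimizers whenever $\xi$ is in the feasible set $\mathcal S$. Its *size* is the number of variables plus the number of inequalities.

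The controller is *safe* if $\nu(\cdot)$ is Lipschitz and there are $M,a>0$ such that every solution of $\dot\xi=A\xi+B\nu(\xi)$ starting in $\mathcal S$ remains in $\mathcal S$, satisfies the constraints, and obeys $|\xi(t)|\le Me^{-at}|\xi(0)|$ for all $t\ge0$. □

**Problem 1.** Given $\varepsilon\in(0,1/2)$, find a safe QP controller of small size whose feasible set contains the ideal one scaled by $1-\varepsilon$. □

In what follows, $\mathbb B$ is the Euclidean unit ball. The letters $C,c$ denote positive constants that may change between occurrences and do not depend on $T$ or on the accuracy.

## III. Control Strategy

The transition from a single Euler step to continuous time follows the idea of [4].

**Lemma 1.** Consider a QP controller with compact $\mathcal S$, and let $f(\xi)=A\xi+B\nu(\xi)$. Suppose that, for some $\tau>0$, $\xi+\tau f(\xi)\in\mathcal S$ for all $\xi\in\mathcal S$. Then $\nu(\cdot)$ is Lipschitz and $\mathcal S$ is forward invariant. If $V$ is Lipschitz on $\mathcal S$ and its upper directional derivative along $f$ is at most $-w(\xi)$, then $\dot V\le-w$ almost everywhere along solutions. □

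*Proof.* By the Karush-Kuhn-Tucker conditions, the graph of $\nu(\cdot)$ is a finite union of polyhedra. Hence $\nu(\cdot)$ is continuous and piecewise affine on the convex set $\mathcal S$, and therefore Lipschitz. Invariance follows from Nagumo's theorem [10]. The last claim follows from $\xi(t+h)=\xi(t)+hf(\xi(t))+o(h)$. ∎

A polytope has a *lift* of size $L$ if it is a linear image of a polyhedron with $L$ variables and inequalities in total. Sizes add under Minkowski sums. Taking the convex hull with the origin adds $O(1)$, by homogenization.

The next statement is [9, Theorem 5] combined with the factorization theorem of Yannakakis [11].

**Lemma 2.** Fix $r\ge2$. On any set of $G\ge2$ equally spaced points there are $O(\log^{r/2}G)$ nonnegative functions whose nonnegative combinations include every polynomial of degree at most $r$ that is nonnegative on these points. □

The main tool concerns the zonoid of a curve $g$,
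$$\mathcal Z(g)=\Big\{\int_0^1g(t)u(t)\,dt\ :\ 0\le u(t)\le1\Big\}.$$

**Proposition 1.** Let the components of $g$ be linearly independent entire functions, real on the real axis. There are $C,c$ such that, for each $\eta\in(0,1/2)$, some polytope $\mathcal P$ with
$$\mathcal Z(g)\subseteq\mathcal P\subseteq\mathcal Z(g)+\eta\mathbb B$$
has a lift of size at most $C\log^c(1/\eta)$. □

*Proof.* See Appendix A. ∎

## IV. Input Saturation

### A. Construction of the controller

Since $J_T$ is nonincreasing in $T$, the horizon can be rounded up to an integer. Let $\kappa=\varepsilon/(2T)$ and consider the tightened problem
$$W(\xi)=\min\Big\{\int_0^T(1+\kappa t)|\nu|_1\,dt\ :\ \nu(t)\in(1-\kappa t)\mathcal U,\ \xi(0)=\xi,\ \xi(T)=0\Big\}.$$
Let $b_1,\dots,b_{2m}$ be the points where the coordinate axes meet the boundary of $\mathcal U$. Splitting each input into its positive and negative parts gives $\operatorname{epi}W=\mathcal Z+\{0\}\times\mathbb R_+$. Here $\mathcal Z$ is the sum of the zonoids, over $[0,T]$, of the curves
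$$(1-\kappa t)\big(-e^{-At}Bb_i,\ (1+\kappa t)|b_i|\big).$$

The components of these curves lie in a finite-dimensional, translation-invariant space of entire functions that does not depend on $\kappa$ or $T$. Let $g$ be a basis of this space. Then $\mathcal Z$ is a sum of $2mT$ linear images of $\mathcal Z(g)$, under maps of norm at most $Ce^{CT}$.

Choose $\Gamma=Ce^{CT}$ with $\mathcal Z+\mathbb B\subseteq\Gamma\mathbb B$, and set $\tau=\kappa^2/(C_0\Gamma)$ for a large constant $C_0$. Proposition 1 yields a polytope
$$\mathcal Z\subseteq\mathcal P\subseteq\mathcal Z+\tau^2\mathbb B$$
with a lift of size at most $C(T+\log(1/\varepsilon))^c$. Define
$$\mathcal E=\operatorname{conv}\big(\{0\}\cup(\mathcal P+(0,\kappa))\big)+\{0\}\times\mathbb R_+.$$
This is the epigraph of a convex piecewise affine function $V$ on a polytope $\mathcal S$. It satisfies
$$V\le W+\kappa,\qquad V(\xi)\ge\frac{\kappa|\xi|}{2\Gamma},\qquad V(\zeta)\le C|\zeta|\ \text{ for }|\zeta|\le 1/C.\tag{2}$$
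The second bound holds because the last coordinate is at least $\kappa/2$ on $\mathcal P+(0,\kappa)$. The third follows from convexity, since $V(0)=0$ and controllability bounds $W$ by a constant on a ball of constant radius.

With $\bar u=\max_{\nu\in\mathcal U}|\nu|$, let
$$l(\nu)=(1-\kappa)|\nu|_1+\frac{\kappa|\nu|^2}{2\bar u}.$$
The controller is
$$\min_{\nu,v}\ v+\tau\,l(\nu)\quad\text{s.t.}\quad\big(\xi+\tau(A\xi+B\nu),\,v\big)\in\mathcal E,\quad\nu\in\mathcal U,\quad\xi\in\mathcal S,\tag{3}$$
with $\mathcal E$ and $\mathcal S$ written through their lifts. The optimal $\nu$ is unique because $l$ is strictly convex.

### B. Closed-loop properties

**Theorem 1.** Consider system (1) under saturation and Assumption 1. For all $T\ge1$ and $\varepsilon\in(0,1/2)$, problem (3) is a safe QP controller of size at most $C(T+\log(1/\varepsilon))^c$, where $C,c$ depend only on $(A,B,\mathcal U)$. For every $\xi\in\mathcal R_T$, the state $(1-\varepsilon)\xi$ is feasible, and the closed-loop trajectory starting there satisfies
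$$\int_0^\infty|\nu|_1\,dt\le J_T(\xi)+\varepsilon.\qquad\square$$

*Proof.* The first step is to show that every $(\xi,v)\in\mathcal E$ admits $\nu\in\mathcal U$ such that
$$\big(\xi+\tau(A\xi+B\nu),\ (1-\kappa\tau/4)v-\tau l(\nu)\big)\in\mathcal E.\tag{4}$$
The set of points with this property is convex, contains the origin, and is preserved by increasing $v$. It therefore suffices to consider $(\xi,v-\kappa)\in\mathcal P$. In that case there is $\xi_0$ with $|\xi-\xi_0|\le\tau^2$ and $W(\xi_0)\le v-\kappa+\tau^2$.

Take an optimal trajectory $\xi_0(t)$ for $W(\xi_0)$, and let $\nu$ be the average of its input over $[0,\tau]$. Shift the rest of the input back by $\tau$ and extend it by zero. The shifted input takes values in $(1-\kappa\tau)(1-\kappa t)\mathcal U$. Its weighted cost $v_1$ satisfies
$$v_1\le(1-\kappa\tau/2)\big(W(\xi_0)-\tau|\nu|_1\big),$$
because each weight is at most $2$ and decreases by $\kappa\tau$. Consequently,
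$$z_1:=\big(\xi_0(\tau),\ v_1+(1-\kappa\tau)\kappa\big)\in(1-\kappa\tau)\mathcal E.$$

Write the point in (4) as $z_1+\kappa\tau(\zeta,\omega)$. The Euler error is at most $C\Gamma\tau^2$, and $l(\nu)\le(1-\kappa/2)|\nu|_1$. These facts give
$$|\zeta|\le C\Gamma\tau/\kappa=C\kappa/C_0,\qquad\omega\ge3\kappa/4-\tau/\kappa\ge\kappa/2.$$
For large $C_0$, (2) implies $(\zeta,\omega)\in\mathcal E$. Convexity of $\mathcal E$ now proves (4).

It follows that the feasible set of (3) is $\mathcal S$ and that its optimizer satisfies
$$V(\xi+\tau f(\xi))+\tau l(\nu(\xi))\le(1-\kappa\tau/4)V(\xi).$$
Convexity of $V$ and Lemma 1 yield invariance of $\mathcal S$ and
$$\dot V\le-l(\nu)-\kappa V/4.$$
Since $V$ is Lipschitz and satisfies (2), the controller is safe.

Finally, scaling an optimal input for $J_T(\xi)$ shows that
$$W((1-\varepsilon)\xi)\le(1-\varepsilon)(1+\varepsilon/2)J_T(\xi)\le(1-\kappa)J_T(\xi).$$
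The fuel consumed is therefore at most $V((1-\varepsilon)\xi)/(1-\kappa)\le J_T(\xi)+\varepsilon$. ∎

The horizon needed to approach the null controllable region is itself polylogarithmic, which gives the following.

**Corollary 1.** Under the assumptions of Theorem 1, fix $\varrho>0$. For every $\varepsilon\in(0,1/2)$ there is a safe QP controller of size at most $C\log^c(1/\varepsilon)$ with $\mathcal S\supseteq(1-\varepsilon)(\mathcal N\cap\varrho\mathbb B)$. Here $C$ also depends on $\varrho$. □

*Proof.* Write $A=\operatorname{diag}(A_+,A_0)$, where $A_+$ carries exactly the eigenvalues with positive real part.

Let $M=e^{-A_0^\top}$. The eigenvalues of $M^{-j}$ lie in the closed unit disc, so the Cayley-Hamilton theorem gives $|\lambda|\le2^n\sum_{i=1}^n|M^{ji}\lambda|$ for all vectors $\lambda$ and all $j\ge1$. Summing over $j<T/n$ yields $\sum_{k<T}|M^k\lambda|\ge cT|\lambda|$ for large integers $T$. Now $\mathcal R_T=\sum_{k<T}e^{-Ak}\mathcal R_1$, and $\mathcal R_1$ contains a ball around the origin. Comparing support functions gives $\mathcal R_T\supseteq\{0\}\times cT\mathbb B$.

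Take $\xi\in\mathcal N\cap\varrho\mathbb B$ and an admissible trajectory from $\xi$ to the origin. Along it, $|\xi_+(t)|\le C$ and $|\xi_0(t)|\le C(1+t)^n$. Choose $T_1=O(\log(1/\varepsilon))$ and $T_2=O(T_1^n)$, independently of $\xi$, so that
$$e^{-AT_1}(\xi_+(T_1),0)\in\varepsilon\mathcal R_1,\qquad(0,\xi_0(T_1))\in\mathcal R_{T_2}.$$
Then
$$\xi\in\mathcal R_{T_1}+e^{-AT_1}\mathcal R_{T_2}+\varepsilon\mathcal R_1\subseteq(1+\varepsilon)\mathcal R_{T_1+T_2}.$$
Apply Theorem 1 with $T=T_1+T_2$, and replace $\varepsilon$ by $\varepsilon/2$. ∎

**Remark 1.** These results bound the size of the QP. They do not bound its conditioning or the effort of constructing it offline, and the exponent $c$ may be large. □

## V. State Constraints

With state constraints the costate need not be analytic, so Proposition 1 does not apply. This section instead combines Lemma 2 with a shift-invariant basis of the type used in [5].

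Given $\beta\ge2$, let $D=-(s/\beta)\,d/ds$. Let $\mathcal V$ be the space of vector polynomials $q=(q^x,q^u)$ of degree at most $d$ that satisfy
$$(D-\varepsilon)q^x=Aq^x+Bq^u.$$
Equivalently, $e^{-\varepsilon t}q(e^{-t/\beta})$ is a state-input trajectory. The space $\mathcal V$ is invariant under $D$. Define
$$\mathcal Q=\{q\in\mathcal V:\ q(s)\in\mathcal C\ \text{ for all }s\in[0,1]\}.$$

**Proposition 2.** There are constants $\beta,C$ such that, for small $\varepsilon$ and $d=\lceil C\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\rceil$, every $\xi\in\mathcal K$ is within $C\varepsilon$ of $q^x(1)$ for some $q\in\mathcal Q$. □

*Proof.* See Appendix B. ∎

**Theorem 2.** Let $\mathcal C$ be a compact polytope with the origin in its interior, and let Assumption 1 hold. Fix $\delta>0$. For every $\varepsilon\in(0,1/2)$ there is a safe QP controller of size $O(\varepsilon^{-1/2-\delta})$ with $\mathcal S\supseteq(1-\varepsilon)\mathcal K$. □

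*Proof.* It suffices to consider small $\varepsilon$. Set $\eta=\varepsilon^5$.

**Contraction.** For $q\in\mathcal Q$, Markov's inequality gives $|D^2q|\le Cd^4$ on $[0,1]$. Since $(e^{hD}q)(s)=q(e^{-h/\beta}s)\in\mathcal C$, Taylor's formula gives $q+hDq\in(1+C_1h^2d^4)\mathcal Q$. With $h=\varepsilon/(2C_1d^4)$ and $\tau=h/(1+\varepsilon h)$,
$$q+\tau(D-\varepsilon)q=\frac{q+hDq}{1+\varepsilon h}\in\frac{1+\varepsilon h/2}{1+\varepsilon h}\,\mathcal Q\subseteq\frac{\mathcal Q}{1+\eta}.\tag{5}$$

**Compression.** Write $\mathcal C=\{w:F_iw\le1\text{ for all }i\}$, and let $f_i(\vartheta)=F_iq(\cos^2(\vartheta/2))$. The gauge of $\mathcal Q$ is $\gamma(q)=\max_{i,\vartheta}f_i(\vartheta)$. Since $\mathcal C$ is bounded, Bernstein's inequality gives $|f_i^{(j)}|\le Cd^j\gamma(q)$.

Fix $r\ge2$. Divide $[0,\pi]$ into $L$ equal intervals, each carrying $G$ equally spaced points. On each interval, replace $f_i$ by its Taylor polynomial of degree $r$. Let $\tilde\gamma(q)$ be the largest value of these polynomials at their points. Then
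$$|\tilde\gamma-\gamma|\le C\Big(\Big(\frac{\pi d}{L}\Big)^{r+1}+\frac{d}{LG}\Big)\gamma\le\frac\eta3\gamma$$
for suitable $L=O(d\eta^{-1/r})$ and $G=O(1/\eta)$. Hence $\mathcal P=\{q\in\mathcal V:\tilde\gamma(q)\le1-\eta/3\}$ satisfies
$$\mathcal Q/(1+\eta)\subseteq\mathcal P\subseteq\mathcal Q.\tag{6}$$
Membership in $\mathcal P$ means that $O(L)$ polynomials of degree at most $r$, with coefficients affine in $q$, are each nonnegative on $G$ equally spaced points. By Lemma 2, $\mathcal P$ has a lift of size $O(L\log^{r/2}G)$. This is $O(\varepsilon^{-1/2-\delta})$ if $r>5/\delta$.

**Closed loop.** Let $l$ be any positive definite quadratic stage cost. Minimize the positive definite form
$$J(q)=\int_0^\infty l\big(e^{-\varepsilon t}q(e^{-t/\beta})\big)\,dt$$
over $q\in\mathcal P$ with $q^x(1)=\xi$, and apply $\nu=q^u(1)$. Then $(\xi,\nu)\in\mathcal C$.

By (5) and (6), the optimizer $q$ yields the feasible point $q+t(D-\varepsilon)q$ at the state $\xi+tf(\xi)$, for $0\le t\le\tau$. The derivative of $J$ in this direction is $-l(\xi,\nu)$. The optimizer is piecewise affine in $\xi$ and vanishes at zero, so the optimal value $V$ is Lipschitz and lies between two positive multiples of $|\xi|^2$. Lemma 1 gives $\dot V\le-l$, and the controller is safe.

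Finally, Proposition 2 and (6) give $\mathcal K\subseteq\mathcal S+C\varepsilon\mathcal K$. Comparing support functions yields $(1-C\varepsilon)\mathcal K\subseteq\mathcal S$. Rescaling $\varepsilon$ completes the proof. ∎

## VI. Case Study

Consider the saturated plant
$$\dot\xi_1=\xi_1+\nu,\qquad\dot\xi_2=2\xi_2+2\nu,\qquad|\nu|\le1.\tag{7}$$
In the variable $s=e^{-t}$, a trajectory is bounded if and only if
$$\xi(0)=-\int_0^1(1,2s)\,\nu\,ds.\tag{8}$$
Thus $\mathcal N$ is bounded, and its closure consists of the points (8) with $|\nu|\le1$.

**Theorem 3.** Let $\mathcal W$ be a linear space of input signals of dimension $N$. Suppose that, from every state in $(1-\varepsilon)\mathcal N$, some admissible input in $\mathcal W$ keeps the trajectory of (7) bounded. Then
$$\varepsilon\ge\frac1{5(N+1)^2}.\qquad\square$$

*Proof.* Replace $\mathcal W$ by its subspace of bounded signals. Divide $[0,1]$ into $N+1$ intervals of length $\ell=1/(N+1)$. Let $\phi(s)=a_j\sin(2\pi s/\ell)$ on the $j$-th interval. The coefficients can be chosen so that $\max_j|a_j|=1$ and $\int\phi\nu\,ds=0$ for all $\nu\in\mathcal W$.

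Let $s_0$ be the midpoint of an interval with $|a_j|=1$. Let $\nu_0=\operatorname{sign}(s_0-s)$, and let $\xi_0$ be the corresponding state in (8). For $\varepsilon<\varepsilon'<1$, the state $(1-\varepsilon')\xi_0$ lies in $(1-\varepsilon)\mathcal N$. It therefore corresponds to an admissible $\nu\in\mathcal W$.

The difference $e=\nu_0-\nu$ satisfies $(s_0-s)e\ge0$, so (8) gives
$$\int|s-s_0|\,|e|\,ds=\varepsilon'\int|s-s_0|\,ds\le\varepsilon'/2.$$
Since $\phi(s_0)=0$ and $\phi$ has Lipschitz constant $2\pi/\ell$,
$$\frac{2\ell}\pi=\Big|\int\phi\nu_0\,ds\Big|=\Big|\int\phi e\,ds\Big|\le\frac{\pi\varepsilon'}\ell.$$
Letting $\varepsilon'\downarrow\varepsilon$ gives $\varepsilon\ge2\ell^2/\pi^2\ge\ell^2/5$. ∎

Theorem 3 covers zero order holds on any fixed grid, move blocking, splines with fixed knots, and Laguerre expansions. Appending a linear terminal control law adds at most two dimensions. All these schemes need $\Omega(\varepsilon^{-1/2})$ variables for (7), whereas Corollary 1 needs polylogarithmically many.

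Adding the redundant constraints $|\xi_i|\le1$ makes $\mathcal K$ the closure of $\mathcal N$. The exponent $1/2$ in Theorem 2 is therefore optimal among fixed linear parameterizations.

## VII. Conclusions

This paper showed that continuous-time MPC need not pay for accuracy with a fine time grid. For controllable saturated linear plants, a QP of polylogarithmic size is exactly safe, has a nearly maximal domain on bounded sets, and is nearly fuel optimal. For polytopic state constraints, exact safety is compatible with every order of accuracy below two. It remains open whether polylogarithmic size is attainable with state constraints or quadratic performance criteria. Embedding these QPs in a primal-dual flow also requires further analysis, since they need not satisfy the regularity assumptions of [1].

## Appendix

### A. Proof of Proposition 1

It suffices to consider small $\eta$. For $|\lambda|=1$, let $\varphi_\lambda=\lambda^\top g$. Compactness of the sphere and Hurwitz's theorem give an integer $r$ such that each $\varphi_\lambda$ has at most $r$ zeros $z_i$ in $|z|\le4$, counted with multiplicity. They also give
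$$\varphi_\lambda(z)=\psi(z)\prod_i(z-z_i),\qquad1/C\le|\psi(z)|\le C\quad\text{for }|z|\le3.\tag{9}$$

The support function of $\mathcal Z(g)$ is $h(\lambda)=\int_0^1\varphi_\lambda^+$, and it is attained only by the indicator of $\{\varphi_\lambda>0\}$. Thus $\mathcal Z(g)$ is the convex hull of the points $x(u)=\int gu$, where $u$ is $\{0,1\}$-valued with at most $r$ jumps. Following [11], [12], the aim is to factorize the slack
$$\Sigma(\lambda,u)=h(\lambda)-\lambda^\top x(u)=\int_0^1(\varphi_\lambda^+-\varphi_\lambda u)\,dt.$$

**Terminology.** A function of $(\lambda,u)$ is *cheap* if it is uniformly within $O(\eta)$ of a sum of $\log^{O(1)}(1/\eta)$ products $\alpha(\lambda)\beta(u)$ with $\alpha,\beta\ge0$. Sums and products of boundedly many bounded cheap functions are cheap.

Suppose a quantity depends only on $\lambda$, or only on $u$, and takes $\log^{O(1)}(1/\eta)$ values. One may then treat its level sets separately and extend the factors by zero. This is called *fixing* the quantity. The domain remains a product set, so fixing can be repeated a bounded number of times.

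Let $R$ be a large integer depending only on $g$. In estimates that display $R$, the constants do not depend on $R$. Call $H=\sum_{j\ge0}H^{(j)}$ *small* if each $H^{(j)}$ is a sum of $O((j+1)^2)$ products $X(\lambda)Y(u)$ with
$$\sum\sup|X|\sup|Y|\le C2^{-j}/R.$$
If $H$ is small and $\gamma\ge1/(2r+2)$ is a constant, then $\gamma\pm H$ is cheap. To see this, truncate at $j=\log_2(1/\eta)$, distribute $\gamma$ among the products, and use
$$1+XY=\tfrac12(1+X)(1+Y)+\tfrac12(1-X)(1-Y),\qquad|X|,|Y|\le1.$$

A *cell* is a function
$$\int_{-\rho}^{\rho}(\varphi^+-\varphi v)\,dt$$
with a fixed radius $\rho\le1/R$. Here $\varphi=\varphi_\lambda(t_0+\cdot)$, where $t_0\in[0,1]$ depends only on $\lambda$. The function $v$ depends only on $u$, is $\{0,1\}$-valued, and has at most $r$ jumps.

The *marks* of the cell are the jumps of $v$ in $(-\rho,\rho)$ and the complex zeros of $\varphi$ in $|z|<R\rho$. The cell is *clean* if all its marks have modulus at most $\rho/R$.

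**Step 1: Splitting.** Let $I$ be a fixed interval with $t_0+I\subseteq[0,1]$. Suppose the jumps of $v$ in $I$ are at distance at least $c_0|I|$ from its ends, for a constant $c_0\in(0,1)$. Then, after fixing, $\int_I(\varphi^+-\varphi v)$ is the sum of a nonnegative function of $\lambda$ and at most $r$ clean cells of radius at most $c_0|I|$.

To prove this, let $\rho_i=c_0|I|R^{-5i}$ for $1\le i\le2r^2$. Consider the jumps in $I$ and the zeros within $|I|$ of $I$. Round these points to precision $\rho_{2r^2}/R^2$ and fix the results.

The rounded points have fewer than $2r^2$ mutual distances. For some $\rho=\rho_i$, none of them lies in $[\rho/R^2,R^2\rho]$. The points therefore form clusters of diameter less than $\rho/R^2$, separated by more than $R^2\rho$. For each cluster containing a jump, center a cell of radius $\rho$ at a rounded jump. These cells are clean, disjoint and contained in $I$. Between them $v$ is locally constant, and its values can be fixed.

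**Step 2: Reduction to clean cells.** Removing the jumps of $u$ within $\eta$ of $0$ or $1$ changes $\Sigma$ by $O(\eta)$. Cut $(0,1)$ at the points $2^{-j}$ and $1-2^{-j}$, and fix which pieces contain a jump.

These pieces, together with their neighbors, form at most $r$ intervals, each made of at most $3r$ pieces. Step 1 applies to each interval. Outside them, $u$ is locally constant and its values can be fixed.

**Step 3: Clean cells are cheap.** The proof is by induction on the number of marks. Fix the number $d$ of zeros, the number of jumps, and the values of $v$ at both ends. A cell without jumps depends only on $\lambda$, so assume there is a jump.

Rescale the radius to one. By (9),
$$\varphi(z)=K(1+e(z))\prod_{i=1}^d(z-z_i),\qquad|e(z)|\le C/R\quad\text{for }|z|\le10,$$
where $|z_i|\le1/R$ and $K$ is real, bounded, and depends only on $\lambda$. The integrand is unchanged by $(\varphi,v)\mapsto(-\varphi,1-v)$. After fixing the sign of $K$ and extracting the factor $|K|$, one may take $K=1$.

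*Case 1: $d=0$.* The cell equals $\int(1-v)(1+e)$. Expanding $e$ in its Taylor series writes this as $\int(1-v)$ times $1+H$, with $H$ small. The cell is cheap.

*Case 2: $v$ differs from the indicator of $\{\varphi>0\}$ at one end.* Replace $\varphi$ by $t^d$ and move all jumps of $v$ to zero. The resulting value is a fixed constant of at least $1/(d+1)$. The change is small, by Taylor expansion of $\varphi-t^d$ and because $v$ is modified only on $[-1/R,1/R]$. The cell is again cheap.

*Case 3: $d\ge1$ and the ends agree.* Let $s$ be the least power of two that bounds $\eta$, the diameter of the set of zeros, and the diameter of the set of jumps. Rounding the two diameters separately allows $s$ to be fixed.

If $s\ge2\eta$, one of the diameters exceeds $s/2$. Any clean subcell of radius at most $s$ then has fewer marks, even after the zeros and the jumps have been translated separately. In particular, if $s>R^{-4}$, Step 1 and the induction hypothesis finish the proof.

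Assume now that $s\le R^{-4}$. Fixing the locations of the two clusters would require about $1/s$ values, which is too many. Instead, only their residues modulo a short period are fixed.

*Alignment.* The zeros are symmetric about the real axis. Hence there is a multiple $a$ of $s$, depending on $\lambda$, within $2s$ of all zeros. Similarly, there is a multiple $b_0$ of $s$, depending on $u$, within $2s$ of all jumps. Fix $a/s$ and $b_0/s$ modulo $R^2$.

By Dirichlet's approximation theorem, there is a fixed integer $1\le\ell\le R$ such that $\ell(b_0-a)/(R^2s)$ is within $1/R$ of an integer. Set $P=R^2s/\ell$, so that $Rs\le P\le R^2s$. Moving $b_0$ by a fixed amount of at most $P/R$ gives a point $b$ with
$$b-a=kP,\qquad k=k_2(u)-k_1(\lambda),$$
where $k_1,k_2$ are integers of size $O(1/\eta)$. Moreover $|a|,|b|\le2/R$, and the marks of $\tilde\varphi=\varphi(a+\cdot)$ and $\tilde v=v(b+\cdot)$ are within $3P/R$ of zero.

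For $|x|\le1/4$, define
$$F(x)=\int_{-1/2}^{1/2}\big(\tilde\varphi^+(t)-\tilde\varphi(t)\tilde v(t-x)\big)\,dt.$$
Since the ends agree, the cell equals $F(kP)$, and the integrand of $F(0)$ vanishes outside $[-P,P]$.

If $s<2\eta$, then $F(0)=O(\eta)$. Otherwise, Step 1 on $[-P,P]$ with $c_0=R^{-2}/2$ produces clean cells of radius at most $s$, so $F(0)$ is cheap by induction. It remains to show that $F(kP)-F(0)$ is cheap.

*The remainder.* Up to a term independent of $x$,
$$F(x)=M\int f(x+t)\,d\mu(t),$$
with the following definitions.

- For even $d$, set $p=d$, $f=\tilde\varphi$, $M=\int(1-\tilde v)$ and $d\mu=(1-\tilde v)\,dt/M$.
- For odd $d$, set $p=d+1$, $f(z)=p\int_0^z\tilde\varphi$, $M=1/p$ and $\mu=d\tilde v$. The formula then follows by integration by parts.

In both cases $p\ge2$ is even, and $M$ is positive, bounded and independent of $\lambda$. The moments of $\mu$ satisfy $\mu_0=1$ and $|\mu_j|\le r(3P/R)^j$. The Taylor coefficients of $f$ satisfy
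$$|f_j|\le C(P/R)^{p-j}\ \ (j<p),\qquad|f_p-1|\le C/R,\qquad|f_j|\le C8^{-j}/R\ \ (j>p).$$
The binomial theorem gives
$$\frac{F(kP)-F(0)}{MP^p}=(1+H)k^p+\sum_{i=1}^{p-1}H_ik^i,\tag{10}$$
where
$$H_i=P^{i-p}\sum_{j\ge i}\binom jif_j\mu_{j-i},\qquad1+H=\sum_{j\ge p}\sum_{i=p}^j\binom jif_j\mu_{j-i}(b-a)^{i-p}.$$
After expanding the powers of $b-a$, the preceding bounds show that $H$ and all $H_i$ are small. With $\gamma=1/(2p)$, the right side of (10) equals
$$\big(1-(p-1)\gamma+H\big)k^p+\frac12\sum_{i=1}^{p-1}\Big[(\gamma+H_i)(k^p+k^i)+(\gamma-H_i)(k^p-k^i)\Big].$$
Every coefficient in this expression is cheap. The polynomials $k^p$ and $k^p\pm k^i$ are nonnegative on the integers. For each $k_1$, Lemma 2 applies to them as polynomials in $k_2$, so they are exact sums of polylogarithmically many nonnegative products. After multiplication by $MP^p$ they are bounded, so the errors remain $O(\eta)$.

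This completes the induction, and $\Sigma$ is cheap.

**Step 4: The lift.** This step uses the subsystem argument of [13]. By Steps 2 and 3,
$$|\Sigma(\lambda,u)-\alpha(\lambda)^\top\beta(u)|\le C\eta,$$
with nonnegative vectors $\alpha,\beta$ of polylogarithmic length. After discarding the components where $\beta$ vanishes identically, $\alpha$ is bounded.

Among the vectors $w(\lambda)=(h(\lambda),-\lambda,-\alpha(\lambda))$, choose a basis $w_1,\dots,w_L$ of their span whose volume is at least half the supremum. By Cramer's rule, every $w(\lambda)$ has coordinates of modulus at most $2$ in this basis. Define
$$\mathcal P=\{x:\ \exists\,y\ge0\text{ with }|w_j^\top(1,x,y)|\le C\eta,\ j=1,\dots,L\}.$$
Taking $y=\beta(u)$ shows that $\mathcal P$ contains every $x(u)$, and hence $\mathcal Z(g)$. Conversely, $x\in\mathcal P$ implies $\lambda^\top x\le h(\lambda)+2LC\eta$ for all unit vectors $\lambda$. Since $L$ is polylogarithmic, running the construction with $\eta^2$ in place of $\eta$ proves the proposition. ∎

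### B. Proof of Proposition 2

**Step 1: An Euler sequence.** Consider sequences $w_k=(x_k,u_k)$ with
$$x_{k+1}=x_k+\tau_k(Ax_k+Bu_k).$$
On any sufficiently fine grid of total length in $[1,2]$, every state $e$ can be steered to zero with $|w_k|\le C|e|$. Indeed, the discrete controllability Gramian converges uniformly to the continuous one as the mesh tends to zero, so the minimum-energy input has this property.

Let $\beta$ be a large integer and let $N=\lceil1/\varepsilon\rceil>\beta^2$. Set
$$\tau_k=\frac\beta{N-k},\qquad t_k=\sum_{j<k}\tau_j,\qquad\theta_k=\max\{1-\beta\tau_k,0\}.$$
Then $\theta_k=0$ for $k\ge k_*=N-\beta^2$. The first $k_*+\beta$ steps are at most $2/\beta$, and the last $\beta$ of these have total length at least one.

Take an admissible trajectory $(x(t),u(t))$ from $\xi\in\mathcal K$, and let $\bar u_k$ be the average input on $[t_k,t_{k+1}]$. The pair $(x(t_k),\bar u_k)$ is within $C\tau_k$ of the average of the trajectory, which lies in $\mathcal C$. Thus
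$$\hat w_k=\theta_k(x(t_k),\bar u_k)\in(\theta_k+C\tau_k)\mathcal C.$$
For $k<k_*$ one has $\theta_k-\theta_{k+1}=\tau_k\tau_{k+1}$. Hence $\hat w$ satisfies the Euler recursion with a defect of at most $C\tau_k^2$ for $k<k_*$, and with no defect afterwards.

Cancel each defect by adding a sequence that starts from it at index $k+1$ and reaches zero within two time units. Since the steps increase, the total correction at index $i$ is at most $C\tau_i$. The corrected sequence satisfies $w_i\in(\theta_i+C\tau_i)\mathcal C$ and vanishes from index $k_*+\beta$ on.

The constant $C$ does not depend on $\beta$. For large $\beta$, all $w_i$ therefore lie in $\mathcal C$. In addition, $x_0=(1-\beta^2/N)\xi$ and $w_N=0$.

**Step 2: A polynomial trajectory.** The polynomial
$$q_0(s)=\sum_{k=0}^Nw_k\binom Nk(1-s)^ks^{N-k}$$
maps $[0,1]$ into $\mathcal C$ and satisfies $q_0(1)=w_0$. The operator $D$ replaces its coefficients by $(w_{k+1}-w_k)/\tau_k$ for $k<N$ and by zero for $k=N$. Hence $Dq_0^x=Aq_0^x+Bq_0^u$.

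**Step 3: Degree reduction.** By the Brunovský form [14], there are an invertible matrix $\Theta$ and integers $0\le n_i\le n$ such that the smooth state-input trajectories are exactly the functions
$$\Theta\,(y_i^{(j)})_{i\le m,\ 0\le j\le n_i}.$$
For a polynomial $Y$, define $\Phi_\varepsilon Y=\Theta\,((D-\varepsilon)^jY_i)_{i,j}$. Then $q_0=\Phi_0Y$, where $Y$ is a fixed linear function of $q_0$. The derivatives $D^jY_i$ with $j\le n_i$ are bounded on $[0,1]$, so $|\Phi_\varepsilon Y-q_0|\le C\varepsilon$ there.

The degree of $Y$ is now reduced by Chebyshev truncation, as is done for monomials in [15]. For $s=\cos^2(\vartheta/2)$ and $\sigma=\operatorname{Im}\vartheta$, one has $|s|+|1-s|=\cosh\sigma$. Therefore
$$|Y|\le C\cosh^N\sigma\le Ce^{N\sigma^2/2}.$$
Shifting the contour to $|\sigma|=j/N$ bounds the $j$-th Chebyshev coefficient of $Y$ by $Ce^{-j^2/(2N)}$.

Let $Y^{[d]}$ be the truncation at degree $d\ge2\sqrt{(n+1)N\log N}$. Markov's inequality gives
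$$|\Phi_\varepsilon(Y-Y^{[d]})|\le CN^{2n+1}e^{-d^2/(2N)}\le C\varepsilon\quad\text{on }[0,1].$$
Thus $\Phi_\varepsilon Y^{[d]}$ belongs to $\mathcal V$ and is within $C\varepsilon$ of $q_0$. Dividing it by $1+C\varepsilon$ gives the required element of $\mathcal Q$. ∎
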